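# Learning the Residual Topology Can Stall Training: Lower Bounds for ANCRe on Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

One well-placed shortcut makes gradient flow on a deep linear network converge linearly from every sufficiently small initialization, at a rate independent of width and depth. Adaptive neural connection reassignment (ANCRe) aims to match such a topology by training softmax shortcut coefficients alongside the weights. We prove that it cannot do so in general. Fix any depth $K\ge3$, any temperature and any initial logits. For every sufficiently large width $d$, an explicit target with whitened data keeps the loss above one sixth of its initial value for time $\Omega(d^{(K-2)/4})$, from all sufficiently small initial weights. Training first moves the coefficients close to the standard cascade, and then suppresses the shortcuts that could end the resulting plateau. For suitable initial logits, freezing them removes 99% of the same loss in constant time. A second bound shows that the smallness assumption cannot be dropped for any topology. For every fixed or learned pattern of scalar shortcuts with $d,K\ge2$, gradient flow fails to fit an orthogonal target from some initialization. Under ingoing normalization, that initialization has spectral norm at most 2.

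## 1 Introduction

Residual connections [2] are usually arranged in a cascade, with one shortcut around each layer. Zhang, Li, He and Giannakis [1] showed that this arrangement is a design choice with large consequences. In a $K$-layer linear neural network (LNN), a shortcut around the first layer can leave gradient flow (GF) with a sublinear rate. A shortcut around the first $K-1$ layers gives a linear rate from every sufficiently small initialization.

Since the best layout is rarely known, they proposed ANCRe, which includes all shortcuts and learns their coefficients through a softmax. They report that ANCRe also converges linearly on LNNs, on par with the best fixed layout. The evidence is numerical, at depths three and four. Their theorems concern fixed topologies.

This leaves two natural ways to improve their upper bound: extend it to the learned topology, or find a topology that needs no small initialization. This paper shows that both fail. All results concern LNNs with square layers, whitened data and squared loss.

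- **ANCRe can stall from any initial topology.** For fixed $K\ge3$, temperature and initial logits, and for large width $d$, GF from all sufficiently small weights spends time $\Omega(d^{(K-2)/4})$ on a plateau (Theorem 3.2). Hence no training-time bound polynomial in width and depth exists. On a rank-one target, any linear rate with a bounded prefactor is $O(d^{-(K-1)/2}\log d)$.
- **Learning the coefficients can cause the stall.** For suitable initial logits, the same network with frozen logits reduces the loss a hundredfold by time 3 (Proposition 3.3). For logits initialized near the cascade, an explicit bound gives a plateau exponential in depth at polynomial width (Theorem 3.4).
- **No topology converges from every initialization.** For $d,K\ge2$ and any fixed or learned scalar shortcuts, some initialization of explicitly bounded norm never fits a quarter-turn rotation (Theorem 4.1).

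## 2 Related work

**Fixed residual topologies.** The closest lower bounds concern the cascade. Bartlett, Helmbold and Long [3] proved that gradient descent from the identity fails on symmetric targets with a negative eigenvalue. Shamir [4] proved an $\exp(\Omega(K))$ bound for scalar networks initialized near the identity. Our plateau is the one they identified, and we control it through the balancedness of the layers, as in [6, 7]. A change of architecture removes that plateau: one can drop the last shortcut [5] or use one long shortcut [1]. Recent linear rates for linear ResNets assume a bound on the residual branches throughout training [8]. None of these works analyzes trained shortcut coefficients. With such coefficients, balancedness is no longer conserved, and the network has topologies available that avoid the plateau.

**Softmax dynamics.** Conservation of the sum of the logits, and the $1/t$ decay of suboptimal probabilities, are familiar from policy gradient methods [9, 10]. We use both ideas. Such methods can need exponential time on specially designed decision processes [11]. In architecture search, softmax weights tend to favor skip connections over other operations [12]. In our setting every candidate is a skip connection, and the rewards are generated by the weights being trained.

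**Topological obstructions.** Conservation laws can disconnect the parameters reachable by a shallow ReLU network [13]. Theorem 4.1 uses no conservation law. It is a linking argument in the style of critical point theory [14], based on the Brouwer degree [15].

**Notation.** $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ are the spectral and Frobenius norms. The shortcut $i{:}k$ adds the output of layer $i$ to that of layer $k$, and layer $0$ is the input.

## 3 Learned topologies can stall: a case study

### 3.1 Linear networks with learned residual connections

Let the data satisfy $\mathbf X\mathbf X^\top=\mathbf I_d$ and $\mathbf Y=\mathbf A\mathbf X$. With weights $\mathbf W_k\in\mathbb R^{d\times d}$, the network and its loss are

$$
\mathbf H_0=\mathbf I_d,\qquad \mathbf H_k=\mathbf W_k\mathbf H_{k-1}+\sum_{i<k}p_{ik}\mathbf H_i,\qquad \mathcal L=\tfrac12\|\mathbf H_K-\mathbf A\|_{\mathrm F}^2. \tag{1}
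$$

ANCRe's default *ingoing* normalization sets

$$
p_{ik}=\frac{\exp(c_{ik}/\tau)}{\sum_{j<k}\exp(c_{jk}/\tau)}
$$

for logits $c_{ik}$ and a temperature $\tau>0$. The *outgoing* variant normalizes over $k>i$ instead. The cascade is the limit $p_{k-1,k}=1$. Both weights and logits follow GF:

$$
\dot{\mathbf W}_k=-\nabla_{\mathbf W_k}\mathcal L,\qquad \dot c_{ik}=-\partial\mathcal L/\partial c_{ik}. \tag{2}
$$

Solutions exist for all $t\ge0$, because the parameters move at most $\sqrt{t\mathcal L(0)}$ by time $t$.

Our benchmark is the fixed shortcut $0{:}K{-}1$. For any target and all sufficiently small nonzero weights, it gives $\mathcal L(t)\le\mathcal L(0)\exp(-t/2)$ [1, Appendix C.4, with $\lambda=1/2$]. The admissible radius there depends on the instance, as it will here.

**Case Study 3.1.** For $a\in\{0,1\}$, let

$$
\mathbf A_a:=\operatorname{diag}\big(\sqrt{d-1},\,-a,\dots,-a\big).
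$$

We call the first coordinate the *spike* and the others the *bulk*. At zero weights $\mathbf H_K=\mathbf I_d$, so for large $d$ each part carries $\Theta(d)$ of the initial loss. The target $\mathbf A_0$ has rank one.

### 3.2 Lower bounds under small initialization

**Theorem 3.2 (Lower bound for every initial topology).** *Fix $K\ge3$, $\tau>0$, any initial logits, and either normalization. There are constants $c_0>0$ and $d_0$, depending only on these choices, with the following property. For every $d\ge d_0$ there is $\delta>0$ such that GF (2), from any weights with $\max_k\|\mathbf W_k(0)\|_{\mathrm F}\le\delta$, satisfies*

$$
\begin{aligned}
\mathbf A=\mathbf A_1:&\quad \mathcal L(t)\ge\tfrac16\mathcal L(0) &&\text{for } 0\le t\le c_0\,d^{(K-2)/4},\\
\mathbf A=\mathbf A_0:&\quad \mathcal L(t)\ge\tfrac13\mathcal L(0)\,(1+3Kt)^{-K/(K-1)} &&\text{for } 0\le t\le c_0\,d^{(K-1)/2}.
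\end{aligned}
$$

The theorem covers equal initial logits and the default temperature $\tau=0.01$. If a bound $\mathcal L(t)\le C\mathcal L(0)\exp(-\mu t)$ holds on $\mathbf A_0$ with $C$ independent of $d$, the second line forces $\mu=O(d^{-(K-1)/2}\log d)$. The fixed shortcut has $\mu=1/2$.

The lower bound of [1] holds for all time, but for one fixed topology and exactly balanced diagonal weights. Theorem 3.2 has a finite horizon, but it holds for the learned topology and a whole ball of weights.

The next result shows that training the logits can be the source of the delay.

**Proposition 3.3 (Frozen logits).** *For every $K\ge3$ and $\tau>0$, under ingoing normalization, there are logits independent of $d$ with the following property. If they are frozen, then $\mathcal L(3)\le\mathcal L(0)/100$ for both targets, all $d\ge2$, and all sufficiently small initial weights.*

Theorem 3.2 applies to these same logits once they are trained. Its constants come from a limiting argument and are not explicit. When ANCRe starts near the usual residual network, no spike is needed and the bound on the plateau is explicit.

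**Theorem 3.4 (Exponential in depth at polynomial width).** *Let $K\ge3$, $\mathbf A=-\mathbf I_d$ and $\kappa:=d/\tau^2\ge(46K^2)^4$. Use ingoing normalization, and suppose that initially $p_{ik}\le p_{k-1,k}/(1024K^2)$ for all $i\le k-2$. Then GF from all sufficiently small weights has $\mathcal L(t)\ge\mathcal L(0)/5$ up to time*

$$
\frac1{3K}\left[\Big(\frac{\kappa^{1/4}}{23K^2}\Big)^{K-2}-1\right]\ \ge\ \frac{2^{K-2}-1}{3K}.
$$

### 3.3 Why training returns to the cascade

This subsection gives intuition. The proofs are in Appendix A.

The spike is fitted first, on the time scale $d^{-1/2}$. Its weights grow large, so every layer amplifies it, and the most useful source for layer $k$ becomes layer $k-1$. The logits therefore move toward the cascade from any starting point. Meanwhile the bulk weights have moved by only $O(d^{-1/2})$.

The bulk must now shrink. Each layer attenuates it, so layer $k-1$ is again the preferred source. The bulk factors $1+w_k$ decrease together toward the degenerate point where all of them vanish.

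Long shortcuts could break this symmetry. However, $d-1$ coordinates push the same logits, and they suppress each shortcut faster than its influence grows. The squared factors stay within $O(d^{-1/2})$ of one another. They therefore follow the cascade until they have size of order $d^{-1/4}$, which for $\mathbf A_1$ takes time of order $d^{(K-2)/4}$.

## 4 No topology converges from every initialization

Now let the $p_{ik}$ in (1) be arbitrary smooth real functions of trainable parameters $c$. Constant functions give all fixed topologies, and both ANCRe normalizations are included. Let $\mathbf J$ be the planar rotation by $\pi/2$.

**Theorem 4.1 (Lower bound for every topology).** *Let $K,d\ge2$ and $\mathbf A=\mathbf J\oplus\mathbf I_{d-2}$. For any such coefficients and any $c(0)$, there are weights with*

$$
\|\mathbf W_k(0)\|\le1+\sum_{i<k}|p_{ik}(0)|,\qquad k=1,\dots,K,
$$

*from which GF satisfies $\mathcal L(t)\ge1$ for all $t\ge0$. The minimum of $\mathcal L$ is zero.*

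The norm bound equals 2 under ingoing normalization, and it is at most 2 for the shortcut $0{:}K{-}1$. The proof does not locate a bad critical point. It finds a torus of global minimizers that is linked with a set of high loss. The theorem asserts the existence of a bad initialization and makes no claim about its probability.

## 5 Conclusion and outlook

The width-independent linear rate of a long shortcut does not extend to ANCRe, whatever its initial logits and temperature. No choice of scalar shortcuts extends that rate to all initializations.

The results have limits. The width threshold in Theorem 3.2 and the radius of the initial weights are not explicit, so we do not contradict the experiments of [1] at $d=50$. We do not claim that the exponents are tight, or exclude eventual linear convergence on a fixed instance. Nonlinear networks are not covered. It remains open whether keeping the coefficients bounded away from zero, for example by entropy regularization, restores a uniform rate.

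## A Missing proofs

### A.1 Reduced dynamics

Two reductions apply to Section 3.

First, transpose the network: replace $\mathbf W_k$ by $\mathbf W_{K+1-k}^\top$ and move the shortcut $i{:}k$ to $(K-k){:}(K-i)$. This is an isometry of parameters that exchanges the two normalizations and transposes $\mathbf H_K$. Our targets are symmetric, so it suffices to treat ingoing normalization.

Second, GF depends continuously on its initial point over a compact time interval. It therefore suffices to prove strict versions of the inequalities for $\mathbf W_k(0)=0$.

Put $m=d-1$, $\rho=\sqrt m$, $\kappa=m/\tau^2$ and $z_{ik}=c_{ik}/\tau$. From zero weights, the solution has the form $\mathbf W_k=\operatorname{diag}(\omega_k,w_k,\dots,w_k)$. For a quantity $f_i$ indexed by the sources of layer $k$, write $\bar f_k=\sum_{i<k}p_{ik}f_i$. The bulk and spike signals are

$$
x_0=\xi_0=1,\qquad x_k=w_kx_{k-1}+\bar x_k,\qquad \xi_k=\omega_k\xi_{k-1}+\bar\xi_k .
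$$

Let $y_k=\partial x_K/\partial x_k$ and $\zeta_k=\partial\xi_K/\partial\xi_k$ be the backward signals. Let $e=x_K+a$ and $E=\xi_K-\rho$ be the errors. Then $\mathcal L=(me^2+E^2)/2$, and (2) becomes

$$
\dot w_k=-e\,y_kx_{k-1},\qquad \dot\omega_k=-E\,\zeta_k\xi_{k-1},\qquad \dot z_{ik}=-p_{ik}(g_{ik}-\bar g_k), \tag{3}
$$

where $g=g^{\rm b}+g^{\rm s}$ and

$$
g^{\rm b}_{ik}=\kappa e\,y_k(x_i-x_{k-1}),\qquad g^{\rm s}_{ik}=\tau^{-2}\dot\omega_k\,(1-\xi_i/\xi_{k-1}).
$$

Define $\varepsilon_k=1-p_{k-1,k}$, and the odds $o_{ik}=p_{ik}/p_{k-1,k}$ for $i\le k-2$. Since $g_{k-1,k}=0$,

$$
\frac{d}{dt}\log o_{ik}=-p_{ik}g_{ik}-(p_{k-1,k}-p_{ik})\,\bar g_k . \tag{4}
$$

The right side is linear in $g$. When $\varepsilon_k\le1/2$, we have two rules.

- **(R1)** A nonnegative summand $g$ contributes at most $-p_{ik}g_{ik}$ to (4).
- **(R2)** A summand with $\max_j|g_{jk}|\le B$ contributes at most $2\varepsilon_kB\le B$.

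Finally, if all $\omega_j\ge0$, induction gives $\xi_k\ge1$ and, for $i\le l$,

$$
\prod_{j=i+1}^l(1+\omega_j-\varepsilon_j)\ \le\ \frac{\partial\xi_l}{\partial\xi_i}\ \le\ \prod_{j=i+1}^l(1+\omega_j). \tag{5}
$$

The case $i=0$ bounds $\xi_l$, and the case $l=K$ bounds $\zeta_i$.

### A.2 Proof of Theorem 3.2

Rescale time by $s=\rho t$, and write $w_k=-r_k/\rho$ and $x_k=1-u_k/\rho$. Then $u_0=0$ and $u_k=r_kx_{k-1}+\bar u_k$. With primes denoting $d/ds$, and using $m=\rho^2$, system (3) reads

$$
\begin{aligned}
\omega_k'&=(1-\xi_K/\rho)\,\zeta_k\xi_{k-1},\qquad r_k'=e\,y_kx_{k-1},\\
z_{ik}'&=\tau^{-2}p_{ik}\big[(1-\xi_K/\rho)\,\zeta_k(\xi_i-\bar\xi_k)+e\,y_k(u_i-\bar u_k)\big].
\end{aligned}
$$

The right side is smooth in $(\omega,r,z,1/\rho)$, including at $1/\rho=0$. There $x_k=1$ and $e=1+a$. Also $y_k\in(0,1]$, by (5) applied with zero weights. The limiting system is

$$
\omega_k'=\zeta_k\xi_{k-1},\qquad r_k'=(1+a)y_k,\qquad z_{ik}'=\tau^{-2}p_{ik}\zeta_k(\xi_i-\bar\xi_k)+\chi_{ik}, \tag{6}
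$$

where $\chi_{ik}=\tau^{-2}(1+a)p_{ik}y_k(u_i-\bar u_k)$. It starts from $\omega=r=0$ and the given logits, and it does not depend on $d$.

By Lemma A.1 below, its maximal interval $[0,s_*)$ is bounded, and $\omega_k\to\infty$ and $o_{ik}\to0$ as $s\to s_*$. On $[s_*/2,s_*)$, every $r_k$ lies between $r_-:=\min_j r_j(s_*/2)>0$ and $r_+:=2s_*$.

Set $\Lambda=4r_+/r_-$, and take $q$ from Lemma A.2 for this $\Lambda$. Choose $s_1\in(s_*/2,s_*)$ at which all $\omega_k\ge3$ and all $o_{ik}\le q/2$.

Solutions depend continuously on the parameter $1/\rho$ over $[0,s_1]$. Hence, for large $d$, the actual solution at $t_1=s_1/\rho$ satisfies hypotheses (i)–(iii) of Lemma A.2 with $\alpha=r_-/(2\rho)$. In particular $E<0$, because $\xi_K(t_1)$ stays bounded as $\rho\to\infty$. The quantity $v_*$ of that lemma is $O(d^{-1/4})$, so it is below 1 for large $d$.

The two horizons in Lemma A.2 are then $\Omega(d^{(K-2)/4})$ and $\Omega(d^{(K-1)/2})$. At zero weights, $\mathcal L(0)<5m/2$ for $a=1$ and $\mathcal L(0)<m$ for $a=0$. The lemma thus gives both claims with the constants $1/5$ and $0.4$, which exceed $1/6$ and $1/3$. ∎

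**Lemma A.1 (Collapse to the cascade).** *The maximal interval $[0,s_*)$ of (6) is bounded. As $s\to s_*$, every $\omega_k$ tends to infinity and every $o_{ik}$ tends to zero.*

*Proof.* By (5), the $\omega_k$ are strictly increasing, and

$$
\prod_{j\ne k}\omega_j\le\omega_k'\le\prod_{j\ne k}(1+\omega_j).
$$

Their minimum $\mu$ is positive for $s>0$ and satisfies $\mu'\ge\mu^{K-1}$ almost everywhere. Since $K\ge3$, we get $s_*<\infty$.

Consequently $r$ and $u$ are bounded, and $|\chi_{ik}|\le M$ for some constant $M$. If all $\omega_k$ were bounded too, the right side of (6) would be bounded and the solution would extend. So some $\omega_k$ diverges.

For $s\ge s_*/2$, the $\omega_j$ are bounded away from zero. Each $(\omega_k^2)'$ is then within a constant factor of $\prod_j\omega_j$. Hence all $\omega_k$ diverge.

Fix $k\ge2$, and consider times late enough that all $\omega_j\ge2$. The ratios $\gamma_i=\xi_i/\xi_{k-1}$ satisfy $\gamma_{k-1}=1$ and $0<\gamma_i\le1/2$ for $i\le k-2$. Put $B_i=\exp(-z_{ik})$ and $Z=\sum_i\exp(z_{ik})$, and define a clock by $\theta'=\tau^{-2}\omega_k'/Z$. Then

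$$
B_i'=-(\gamma_i-\bar\gamma_k)\,\theta'-\chi_{ik}B_i .
$$

Suppose that $\varepsilon_k\ge\varepsilon>0$ at all late times. Then $B_{k-1}'\le-\varepsilon\theta'/2+MB_{k-1}$. Since $B_{k-1}>0$ and $s_*<\infty$, both $B_{k-1}$ and $\theta$ are bounded.

The inequality $B_i'\le\theta'+MB_i$ now bounds every $B_i$, so all $z_{ik}$ are bounded below. Their sum over $i$ is constant, so they are also bounded above. Thus $Z$ is bounded, and $\omega_k\to\infty$ forces $\theta\to\infty$. This contradiction shows that $\liminf\varepsilon_k=0$.

The first term of $z_{ik}'$ in (6) has the form in (3), with $g_{ik}=\tau^{-2}\omega_k'(1-\gamma_i)\ge0$. By (R1), $(\log o_{ik})'\le2M$ whenever $\sum_i o_{ik}\le1$.

Given $\epsilon<1/2$, choose $s$ with $\sum_io_{ik}(s)\le\epsilon$ and $2M(s_*-s)\le\log2$. Then $\sum_io_{ik}\le2\epsilon$ on $[s,s_*)$. ∎

**Lemma A.2 (The plateau).** *Let $\Lambda\ge1$ and $\alpha\ge0$, and set*

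$$
\eta=\frac1{64\Lambda K^2},\qquad q=\min\Big\{\frac\eta{16},\frac{\tau^2}{8K^2}\Big\},\qquad v_*^2=\frac2\eta\Big(2\Lambda\alpha+\frac{4K^2}{\sqrt\kappa}\Big).
$$

*Suppose $v_*<1$, and suppose that at some time $t_1\ge0$ a solution of (3) satisfies, for all indices,*

*(i) $\alpha\le-w_k\le\Lambda\alpha$;*

*(ii) $o_{ik}\le q$;*

*(iii) $\omega_k\ge2$ and $E<0$.*

*Then*

$$
\begin{aligned}
a=1:&\quad\mathcal L(t)\ge m/2&&\text{for }0\le t\le(v_*^{2-K}-1)/(3K),\\
a=0:&\quad\mathcal L(t)\ge0.4\,m\,(1+3Kt)^{-K/(K-1)}&&\text{for }0\le t\le(v_*^{2-2K}-1)/(3K).
\end{aligned}
$$

*If there is no spike coordinate, the same holds with (iii) omitted and $q=\eta/16$.*

*Proof.* Put $v_k=1+w_k$ and $P=\prod_kv_k$. Define a reference value $v$ and a relative shortcut size $\lambda$ by

$$
v(t_1)=1,\qquad v\dot v=-eP,\qquad \lambda=\max_{i\le k-2}\frac{o_{ik}}{v^{k-i}}.
$$

Work on the maximal interval starting at $t_1$ on which

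$$
v_*\le v\le1,\qquad |v_k-v|\le\eta v,\qquad\lambda\le\eta,\qquad\omega_k\ge1. \tag{7}
$$

These conditions hold at $t_1$, since $\Lambda\alpha\le\eta/4$. We show that $v$ strictly decreases and that the last three conditions hold with slack. The interval can then end only when $v=v_*$. Throughout, $\varepsilon_k\le K\lambda v^2\le1/192$.

*Step 1: the bulk is close to a cascade.* The derivative $\partial x_l/\partial x_i$ is a sum over paths from $i$ to $l$. The edge $(j-1)\to j$ has weight $v_j-\varepsilon_j$, and a longer edge $j'\to j$ has weight $p_{j'j}$.

Divide the weight of each edge $j'\to j$ by $v_{j'+1}\cdots v_j$. The short edges then have weights in $[1-2K\lambda,1]$, and the long edges have weights in $[0,2\lambda]$. By induction, the normalized path sum lies between $(1-2K\lambda)^{l-i}$ and $(1+2K\lambda)^{l-i}$. As $2K^2\lambda\le1/32$, this gives

$$
\Big|\frac{v_ky_kx_{k-1}}P-1\Big|\le3K^2\lambda,\qquad
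\frac{x_k}{v^k},\ \frac{y_k}{v^{K-k}},\ \frac P{v^K},\ \frac{\dot v_k}{\dot v}\in[0.9,1.1]. \tag{8}
$$

In particular $e>0$ and $P>0$, so $v$ strictly decreases.

*Step 2: the bulk suppresses long shortcuts.* Let $h=\alpha+1-v$. By (i) and (8), $0.9h\le-w_k\le1.1\Lambda h$. We claim that

$$
\tfrac34hv^{k-1}\le x_{k-1}-x_k\le\tfrac54\Lambda hv^{k-1}. \tag{9}
$$

Indeed,

$$
x_{k-1}-x_k=-w_kx_{k-1}-\sum_{i\le k-2}p_{ik}(x_i-x_{k-1}).
$$

The first term lies between $0.81hv^{k-1}$ and $1.21\Lambda hv^{k-1}$. If (9) holds at smaller indices, then $0\le x_i-x_{k-1}\le\frac54K\Lambda hv^i$. The sum then lies between $0$ and $\frac54\Lambda K^2\eta hv^k\le0.02hv^{k-1}$. This proves (9) by induction.

Write $n=k-i\ge2$. Combining (8), (9) and $e=v|\dot v|/P$ gives

$$
g^{\rm b}_{ik}\ge0.6\,\kappa(1-v)v^{1-n}|\dot v|\ge0.
$$

To bound $\int_v^1(1-u)u^{1-n}du$ from below, keep only $u\in[v,\,v+v(1-v)/K]$. There $1-u\ge\frac23(1-v)$ and $u^{1-n}\ge\frac13v^{1-n}$. Since $p_{k-1,k}\ge191/192$, we obtain

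$$
\int_{t_1}^tp_{k-1,k}\,g^{\rm b}_{ik}\ \ge\ \frac{\kappa(1-v)^2v^{2-n}}{8K}. \tag{10}
$$

*Step 3: the spike cannot undo this.* Skip this step if there is no spike. Since $\omega_j\ge1$, we have $\xi_j\ge\frac32\xi_{j-1}$. Thus $\xi_i\le\frac23\xi_{k-1}\le\bar\xi_k$ for $i\le k-2$.

Let $D_{ik}$ be the contribution of $g^{\rm b}$ to (4). By (R1), $D_{ik}\le0$. Differentiating $\xi_K$ and using $\sum_ip_{ik}(\xi_i-\bar\xi_k)=0$ gives

$$
\dot E=-NE+\sum_k\zeta_k\sum_{i\le k-2}p_{ik}(\xi_i-\bar\xi_k)D_{ik}\ \ge\ -NE,
$$

where $N=\|\nabla_\omega\xi_K\|^2+\tau^{-2}\|\nabla_z\xi_K\|^2$. So $E$ is negative until some time $t_2$, which may never occur, and nonnegative afterward.

Before $t_2$, the $\omega_k$ increase and $g^{\rm s}\ge0$. By (R1) the odds do not increase, so $\varepsilon_k(t_2)\le Kq$.

After $t_2$, the numbers $V_k=1+\omega_k$ do not increase. Let $V=V_j(t_2)$ be the smallest of them at time $t_2$. By (5),

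$$
\prod_kV_k(t)\ \ge\ \xi_K(t)\ \ge\ \rho=\xi_K(t_2)\ \ge\ \Big(1-\frac{K^2q}V\Big)\prod_kV_k(t_2).
$$

It follows that $V-V_j(t)\le K^2q$. Again by (5), each $-V_k\dot V_k$ lies between $\frac12E\prod_lV_l$ and $E\prod_lV_l$. Therefore

$$
V_k(t_2)^2-V_k(t)^2\le2\big(V^2-V_j(t)^2\big)\le4VK^2q .
$$

Dividing by $V_k(t_2)+V_k(t)\ge V$ shows that the total decrease of $\omega_k$ is at most $4K^2q\le\min\{1/256,\tau^2/2\}$.

Thus $\omega_k\ge3/2$, which improves the last condition in (7). Moreover, $\beta_k:=\tau^{-2}\max\{-\dot\omega_k,0\}$ has integral at most $1/2$. Without a spike, put $\beta_k=0$.

*Step 4: bounding the odds.* Rules (R1) and (R2) give

$$
\frac d{dt}\frac1{o_{ik}}\ge p_{k-1,k}\,g^{\rm b}_{ik}-\frac{\beta_k}{o_{ik}} .
$$

By Grönwall's inequality and (10), $2/o_{ik}\ge1/q+\kappa(1-v)^2v^{2-n}/(8K)$. Multiply by $v^n$, and note that $v^K\ge1/4$ and $v^2\ge4/9$ when $v\ge1-1/K$. We obtain

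$$
\lambda\le
\begin{cases}
2\Big(\dfrac1{4q}+\dfrac{\kappa(1-v)^2}{18K}\Big)^{-1},&v\ge1-1/K,\\[2ex]
\dfrac{16K^3}{\kappa v^2},&v\le1-1/K.
\end{cases} \tag{11}
$$

The first expression is at most $8q\le\eta/2$. For the second, $v_*<1$ implies $\sqrt\kappa\ge512K^4$, and $\kappa v_*^2\ge8K^2\sqrt\kappa/\eta$. So it is at most $2K\eta/\sqrt\kappa\le\eta/2$. This improves the third condition in (7).

*Step 5: the layers stay balanced.* By (8),

$$
\Big|\frac d{dt}(v_k^2-v^2)\Big|\le6K^2\lambda v|\dot v|.
$$

Integrating (11) with respect to $v$, and using $|v_k^2-1|\le2\Lambda\alpha$ at $t_1$, gives

$$
|v_k^2-v^2|\le2\Lambda\alpha+6K^2\pi\sqrt{\frac{72qK}\kappa}+\frac{96K^5}\kappa\log\frac1{v_*}.
$$

The second term is at most $3K^2/\sqrt\kappa$, because $q\le1/(1024K^2)$ and $K\ge3$.

For the third term, $v_*\ge\kappa^{-1/4}$ gives the bound $(K^2/\sqrt\kappa)\cdot48K^3\log(\sqrt\kappa)/\sqrt\kappa$. This is at most $K^2/\sqrt\kappa$, because $\sqrt\kappa\ge512K^4$.

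Hence $|v_k^2-v^2|\le\eta v_*^2/2$, and so $|v_k-v|\le\eta v/2$. This improves the second condition in (7). Therefore (7) and (8) persist until $v=v_*$.

*Step 6: elapsed time.* By (8),

$$
|\dot v|\le1.1v^{K-1}(a+1.1v^K),\qquad \mathcal L\ge\frac m2(a+0.9v^K)^2 .
$$

For $a=1$, the derivative of $v^{2-K}$ is at most $3K$. For $a=0$, the derivative of $v^{2-2K}$ is at most $3K$. Thus $v(t_1+t)\ge v_*$ over the stated horizons, and the claimed bounds hold for $\mathcal L(t_1+t)$. Finally, $\mathcal L(t)\ge\mathcal L(t_1+t)$. ∎

### A.3 Proof of Proposition 3.3

With frozen logits, the spike and the bulk decouple, and the bulk equation does not involve $d$. Each error keeps its sign and satisfies

$$
\dot E=-E\sum_k(\zeta_k\xi_{k-1})^2,\qquad \dot e=-e\sum_k(y_kx_{k-1})^2 .
$$

For the spike, $E\le0$, so $\omega\ge0$ and $\xi_{K-1}\ge1$. The term $k=K$ alone gives $|E(3)|\le\exp(-3)|E(0)|$.

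For the bulk, first take the limiting coefficients $p_{0k}=1$ for all $k$. Then $x_k=1+w_kx_{k-1}$ and $y_k=w_K\cdots w_{k+1}$. Consider the cone $\{w_K\le0,\ w_1,\dots,w_{K-1}\ge0\}$. On it, $x_j\ge1$ for $j<K$. Since $e>0$, equation (3) gives $\dot w_K\le0$ and $\dot w_k\ge0$ for $k<K$, so the trajectory stays in the cone. Hence $e(3)\le\exp(-3)e(0)$.

By continuity in $p$, some finite logits give $e(3)<e(0)/10$ for both values of $a$. For these logits, $\mathcal L(3)<\mathcal L(0)/100$. ∎

### A.4 Proof of Theorem 3.4

Here there is no spike, so (3) holds with $m=d$, $a=1$ and $g^{\rm s}=0$. Apply Lemma A.2 with $t_1=0$, $\alpha=0$ and $\Lambda=1$. Then $q=1/(1024K^2)$ and

$$
v_*=\sqrt{512}\,K^2\kappa^{-1/4}\le23K^2\kappa^{-1/4}\le\tfrac12 .
$$

At zero weights $\mathcal L(0)=2d$. The lemma gives $\mathcal L(t)\ge d/2>\mathcal L(0)/5$ over the stated horizon. ∎

### A.5 Proof of Theorem 4.1

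Identify $w\in\mathbb C$ with the matrix $(\operatorname{Re}w)\mathbf I_2+(\operatorname{Im}w)\mathbf J$. The matrices $w\oplus b\,\mathbf I_{d-2}$ with $b\in\mathbb R$ form an algebra that is closed under transposition and contains $\mathbf A$. GF therefore preserves weights of this form.

The first block of $\mathbf H_k$ is then a complex number $x_k$, and $\mathcal L\ge|x_K-\mathrm i|^2$. The coefficients are real at all times. Consequently,

$$
\operatorname{Im}(w_1,\dots,w_K)=0\quad\Longrightarrow\quad x_K\in\mathbb R\quad\Longrightarrow\quad\mathcal L\ge1 . \tag{12}
$$

*A torus of minimizers.* Write $p=p(0)$ and fix $b_k=1-\sum_{j<k}p_{jk}$. For $x=(x_1,\dots,x_{K-1})$ in the torus $\mathbb T$ of unit complex numbers, set $x_0=1$, $x_K=\mathrm i$ and

$$
\varphi_k(x)=\frac{x_k-\sum_{j<k}p_{jk}x_j}{x_{k-1}} .
$$

The weights $\varphi_k(x)\oplus b_k\mathbf I_{d-2}$ produce $\mathbf H_k=x_k\oplus\mathbf I_{d-2}$. They have zero loss, so they are stationary, and they obey the stated norm bound.

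*Its degree.* By (12), $\operatorname{Im}\varphi$ never vanishes. Hence

$$
\psi=\frac{\operatorname{Im}\varphi}{\|\operatorname{Im}\varphi\|}:\ \mathbb T\to S^{K-1}
$$

is well defined. This holds for every real array $p$, so scaling $p$ to zero is a homotopy and preserves the degree of $\psi$.

At $p=0$ we have $\varphi_k=\exp(\mathrm i\theta_k)$. Here $\theta_1,\dots,\theta_{K-1}$ are coordinates on $\mathbb T$, and $\theta_K=\pi/2-\sum_{k<K}\theta_k$. The preimages of $(0,\dots,0,1)$ are the points of $\{0,\pi\}^{K-1}$ with an even number of entries equal to $\pi$. At each of them, the Jacobian of the first $K-1$ components of $\psi$ is $\prod_{k<K}\cos\theta_k=1$. Thus $|\deg\psi|=2^{K-2}\ne0$.

*Linking.* For $(\sigma,x)\in[0,1]\times\mathbb T$, start GF from the weights $\sigma\varphi_k(x)\oplus b_k\mathbf I_{d-2}$ and the given $c(0)$. These weights also obey the norm bound. Fix $T\ge0$ and let $\Psi_T(\sigma,x)=\operatorname{Im}w(T)\in\mathbb R^K$.

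The map $\Psi_T$ is continuous. It is constant at $\sigma=0$, and it equals $\operatorname{Im}\varphi$ at $\sigma=1$. If it never vanished, $\psi$ would be null-homotopic, contradicting its nonzero degree. By (12), some initialization in the family therefore has $\mathcal L(T)\ge1$.

The sets $\{(\sigma,x):\mathcal L(T)\ge1\}$ are nonempty and compact, and they decrease with $T$. Any point of their intersection proves the theorem. ∎
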